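\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Sparsity of the Inverse Information Matrix in Generalized Linear Models, and the De-biased Lasso without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The de-biased lasso for generalized linear models is usually justified by assuming that the inverse information matrix is sparse. Xia, Nan and Li (2021) argued that this is seldom true, and held it responsible for poor coverage. We ask which covariate distributions make it true. For logistic regression with discrete, continuous or mixed covariates satisfying a positivity condition, the answer is rigid. If even one entry linking a covariate to another vanishes whenever the first is inactive, then the first has an exactly linear conditional mean given all the others. In a Markov random field, the entry for two distant inactive covariates vanishes identically if and only if one of them has such a mean. For genotypes formed from Markov haplotypes, the slope block of the matrix is always tridiagonal in Poisson regression. In logistic regression, two causal variants generically fill the whole block between them, unless the allele frequency is exactly one half. We then show that the assumption is not needed. The original de-biased lasso, unmodified and without sample splitting, is asymptotically normal for an arbitrarily dense inverse information matrix whenever $s_0\log p=o(n^{1/2})$, including when $p>n$.

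\medskip
\noindent\textbf{Keywords:} conditional independence, Fisher information, linkage disequilibrium, logistic regression, node-wise lasso
\end{abstract}

\section{Introduction}

Joint models for the effects of single nucleotide polymorphisms (SNPs) on a disease involve many correlated covariates. The correlation is largely local, as neighboring SNPs are in linkage disequilibrium and distant ones are nearly independent. A sparse precision matrix is therefore a plausible description of the genotypes, and for a linear model this is the matrix that a de-biasing procedure must approximate. For a binary outcome, its place is taken by the inverse of the information matrix, in which each subject is weighted by a function of the unknown coefficients. It is not evident what this weighting does to the zeros.

One line of work assumes that the zeros are still there. The theory of van de Geer et al.\ (2014) for generalized linear models (GLMs) requires the relevant row of the inverse information matrix to be sparse and its inner product with the covariate vector to be bounded. Ning and Liu (2017) impose similar conditions on a decorrelated score.

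A second line of work changes the estimator. Ma, Cai and Li (2021), Guo et al.\ (2021) and Cai, Guo and Ma (2023) reweight the score so that only the unweighted design matrix is involved. Xia, Nan and Li (2021), motivated by a lung cancer study, invert the sample Hessian when $p^2/n\to0$. They argued that the inverse information matrix can hardly be expected to be sparse, attributed to this the undercoverage of the original method in their simulations, and advised against that method when $p>n$. Their claim concerns the model itself. To our knowledge, nobody has asked for which covariate distributions it is correct.

We show that in logistic regression the zeros are governed by linearity of conditional means. Neither conditional independence nor independence suffices to produce them. Gaussian covariates have linear conditional means, and so give a sparse inverse information matrix when the precision matrix and the coefficients are sparse. Markov genotypes generally do not, and two causal SNPs can make almost every entry non-zero. Thus the doubt raised by Xia, Nan and Li (2021) is well founded. We also prove that the original de-biased lasso remains asymptotically valid in these cases, with the same requirement on the number of non-zero coefficients as in linear regression.

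Section 2 introduces the model and the estimator. Section 3 states the characterization of zeros and the normality theorem. Section 4 works out the genotype model and a second example. A closer comparison with earlier results is given in Section 5, and the proofs are in Appendix A.

\section{Method}

\subsection{Background and set-up}

Let $x=(1,\widetilde x^T)^T$ with $\widetilde x=(x_1,\dots,x_p)^T$, and let $\xi=(\beta_0,\beta^T)^T$. The negative log-likelihood of a response $y$ is $-yx^T\xi+b(x^T\xi)$, up to a term free of $\xi$. Put $w=b''$, so that $w(s)=e^s/(1+e^s)^2$ in logistic regression and $w(s)=e^s$ in Poisson regression. Define
\[
\Sigma_\xi=E\{w(x^T\xi)xx^T\},\qquad \Theta_\xi=\Sigma_\xi^{-1},\qquad \Omega=\{E(xx^T)\}^{-1}.
\]
Indices $j,k,l,m$ refer to covariates and not to the intercept. The entries $\Omega_{jk}$ form the precision matrix of $\widetilde x$. The vector $x_{-j}$ is $x$ without $x_j$, and includes the constant.

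For a positive weight $\omega$, let $r_j$ be the residual from the $\omega$-weighted population least squares regression of $x_j$ on $x_{-j}$. With $e_j$ the $j$th unit vector, the normal equations give
\begin{equation}\label{row}
e_j^T\{E(\omega xx^T)\}^{-1}x=r_j/E(\omega r_j^2).
\end{equation}
So the $(j,k)$ entry of the inverse is zero exactly when $x_k$ has coefficient zero in this regression.

For $S\subset\{1,\dots,p\}$, let $\Xi_S=\{\xi:\beta_l=0\text{ for }l\notin S\}$. We call $(j,k)$ a \emph{structural zero on $S$} if $(\Theta_\xi)_{jk}=0$ for all $\xi\in\Xi_S$. With bounded covariates, $\Theta_\xi$ is real analytic in $\xi$. An entry that is not a structural zero is therefore non-zero for Lebesgue almost every $\xi\in\Xi_S$.

We call the covariate $x_j$ \emph{linear} if $E(x_j\mid x_{-j})$ is an affine function of the other covariates. If $x_j$ is linear and $\beta_j=0$, then $w(x^T\xi)$ depends only on $x_{-j}$, and weighting does not change the regression of $x_j$ on $x_{-j}$. Hence, in every GLM,
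\begin{equation}\label{suff}
x_j\text{ linear and }\beta_j=0\quad\Longrightarrow\quad\text{row $j$ of $\Theta_\xi$ is a positive multiple of row $j$ of $\Omega$.}
\end{equation}
Our characterization is a converse to this elementary fact.

\subsection{De-biased lasso}

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)$ with true coefficient $\xi^0$; the subscript $i$ always denotes a subject. Let $X$ be the design matrix, $X_j$ its $j$th column and $X_{-j}$ the remaining columns. Write $\circ$ for the entrywise product and $\|v\|_\omega^2=\sum_i\omega_iv_i^2$. Given weights $\omega\in\R^n$, the node-wise lasso solves
\begin{equation}\label{node}
V(\omega)=\min_\gamma\left\{n^{-1}\|X_j-X_{-j}\gamma\|_\omega^2+2\lambda_j\|\gamma\|_1\right\}.
\end{equation}
Denote its residual vector by $z(\omega)$. For an initial estimator $\widehat\xi$, put $\widehat\omega_i=w(x_i^T\widehat\xi)$, $\widehat z=z(\widehat\omega)$ and $\widehat\tau^2=n^{-1}\sum_i\widehat\omega_i\widehat z_ix_{ij}$. The estimator of van de Geer et al.\ (2014) and its model-based standard error are
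\begin{equation}\label{est}
\widetilde b_j=\widehat\xi_j+\frac{\sum_i\widehat z_i\{y_i-b'(x_i^T\widehat\xi)\}}{n\widehat\tau^2},\qquad
\se_j=\frac{(\sum_i\widehat\omega_i\widehat z_i^2)^{1/2}}{n\widehat\tau^2}.
\end{equation}

\section{Theoretical results}

The first assumption is used for the characterization, in which $p$ is fixed. The other two are used for asymptotic normality, with $K$ not depending on $n$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

\begin{assumption}
The law of $\widetilde x$ has a strictly positive Lipschitz density $q$ on $\cX_1\times\dots\times\cX_p$ with respect to $\nu_1\otimes\dots\otimes\nu_p$. Each $\nu_l$ is a probability measure whose support $\cX_l\subset\R$ is compact and has at least two points.
\end{assumption}

\begin{assumption}
Almost surely $\|x\|_\infty\le K$ and $|x^T\xi^0|\le K$. Also $\|x\|_{\psi_2}\le K$, and the smallest eigenvalue of $E(xx^T)$ is at least $1/K$.
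\end{assumption}

\begin{assumption}
The function $b$ is three times continuously differentiable on $\R$, with $b''>0$. Given $x$, the error $y-b'(x^T\xi^0)$ has $\psi_2$-norm at most $K$.
\end{assumption}

Assumption 1 is a form of the usual positivity condition for graphical models. It covers genotypes for which every combination is possible, continuous covariates on a box, and designs with both kinds of covariate. The law is \emph{Markov} with respect to a graph $G$ on $\{1,\dots,p\}$ if $q$ is a product of positive functions, each depending on a clique of $G$. Assumptions 2 and 3 correspond to the conditions of Xia, Nan and Li (2021), and Assumption 3 always holds in logistic regression.

\begin{theorem}\label{t1}
Consider logistic regression under Assumption 1, and let $j\ne k$.
\begin{itemize}
\item[(i)] The pair $(j,k)$ is a structural zero on $\{1,\dots,p\}\setminus\{j\}$ if and only if $x_j$ is linear and $\Omega_{jk}=0$.
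\item[(ii)] Suppose that the law is Markov with respect to a graph in which $j$ and $k$ are at distance at least four. Let $S$ exclude $j$ and $k$, and contain all other vertices within distance two of either. Then $(j,k)$ is a structural zero on $S$ if and only if $x_j$ or $x_k$ is linear.
\item[(iii)] The pair $(j,k)$ is never a structural zero on $\{1,\dots,p\}$.
\end{itemize}
\end{theorem}

\begin{remark}
By (iii), no zero of the precision matrix survives for all $\xi$. The most one can ask is that $(\Theta_\xi)_{jk}=0$ whenever $\Omega_{jk}=0$ and at least one of $\beta_j,\beta_k$ is zero. By (i), \emph{this holds if and only if every covariate whose row of the precision matrix contains a zero is linear}. Part (ii) shows that the obstruction also affects pairs of inactive covariates, and arises with sparse coefficients: if the graph has maximum degree $d$, then $S$ can have at most $2d^2$ elements. It applies in particular to SNPs in two independent genes.
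\end{remark}

\begin{remark}
The link matters. In Poisson regression, the slope block of $\Theta_\xi$ is a multiple of the precision matrix of the law tilted by $\exp(\beta^T\widetilde x)$. Tilting preserves independence, so independent groups of covariates give structural zeros on every $S$, whatever their conditional means. All three parts of Theorem \ref{t1} fail there.
\end{remark}

Let $s_0\ge1$ bound the number of non-zero entries of $\xi^0$, and put $\lambda_0=\{\log(p)/n\}^{1/2}$. We allow any initial estimator, computed from the same data, such that
\begin{equation}\label{rates}
\|\widehat\xi-\xi^0\|_1=\OP(s_0\lambda_0),\qquad n^{-1}\|X(\widehat\xi-\xi^0)\|_2^2=\OP(s_0\lambda_0^2).
\end{equation}
These are the standard rates of the lasso with penalty a sufficiently large multiple of $\lambda_0$ (van de Geer, 2008; Xia, Nan and Li, 2021, Lemma S1).

\begin{theorem}\label{t2}
Suppose that Assumptions 2 and 3 and \eqref{rates} hold, that $p\to\infty$, and that $s_0\log(p)/n^{1/2}\to0$. Let $\lambda_j=A\lambda_0$ for a constant $A\ge A_0$, where $A_0$ depends only on $K$ and $b$. Then
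\[
\frac{\widetilde b_j-\xi_j^0}{\se_j}\overset{\mathcal D}{\to}N(0,1),\qquad n\,\se_j^{\,2}\le(\Theta_{\xi^0})_{jj}+o_P(1).
\]
Both conclusions remain true if $\widehat\omega_i$ in the numerator of $\se_j$ is replaced by $\{y_i-b'(x_i^T\widehat\xi)\}^2$.
\end{theorem}

\begin{remark}
Theorem \ref{t2} assumes neither exact nor approximate sparsity of $\Theta_{\xi^0}$, and no bound on $\|\Theta_{\xi^0}x\|_\infty$. Its proof does not require the node-wise lasso to estimate a row of $\Theta_{\xi^0}$ consistently. It uses instead the stability of the residual $z(\omega)$ under changes of the weights.
\end{remark}

\section{Genotypes in linkage disequilibrium}

Let a haplotype be a stationary Markov chain on $\{0,1\}$, with allele frequency $\pi\in(0,1)$ and lag-one correlation $\varrho\in(0,1)$. Let $x_j$ be the sum of two independent haplotypes at locus $j$, standardized to have mean zero and variance one. Then $\Cov(x_j,x_k)=\varrho^{|j-k|}$, and the precision matrix is tridiagonal.

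\begin{theorem}\label{t3}
In this genotype model:
\begin{itemize}
\item[(i)] For Poisson regression, $(\Theta_\xi)_{jk}=0$ for every $\xi$ whenever $|j-k|\ge2$.
\item[(ii)] For logistic regression with $\pi=1/2$, $(\Theta_\xi)_{jk}=0$ whenever $|j-k|\ge2$ and $\beta_j\beta_k=0$.
\item[(iii)] For logistic regression with $\pi\ne1/2$, every non-empty $S$, and almost every $\xi\in\Xi_S$,
\[
(\Theta_\xi)_{jk}\ne0\quad\text{for all $j,k$ strictly between $\min S$ and $\max S$.}
\]
\end{itemize}
\end{theorem}

With causal variants at the two ends of the region, (iii) gives at least $(p-2)^2$ non-zero entries. Gaussian covariates with the same covariance are all linear, so \eqref{suff} leaves at most $s_0+3$ non-zero entries in a row. Apart from truncation at $\pm6$, this Gaussian law is the autoregressive design simulated by Xia, Nan and Li (2021). The failure they anticipated thus occurs for genotypes, while it is absent from the Gaussian model used to imitate them.

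The entries in (iii) can be very small, but a dense row need not be close to a sparse one. For odd $p\ge3$, let $\widetilde x$ have density
\[
1+\tfrac12x_1x_2\,\mathrm{sign}(x_3+\dots+x_p)
\]
with respect to the uniform law on $\{-1,1\}^p$. Then $E(xx^T)$ is the identity. Take the logistic model with $x^T\xi^0=1+x_1$, so that the weight is $w_++w_-x_1$ with $w_\pm=\{w(2)\pm w(0)\}/2$. Put $v=(p-2)^{-1/2}(e_3+\dots+e_p)$ and $\kappa=w_-E|v^Tx|/2$. The information matrix is block diagonal, and its block on $\{2,\dots,p\}$ is $w_+I+\kappa(e_2v^T+ve_2^T)$. Therefore
\[
\Theta_{\xi^0}e_2=\frac{w_+e_2-\kappa v}{w_+^2-\kappa^2},\qquad \kappa\to\tfrac12w_-E|N(0,1)|\ne0.
\]
Although the covariates are uncorrelated and only one is active, this row stays at a positive Euclidean distance from all vectors with $o(p)$ non-zero entries. Theorem \ref{t2} nevertheless applies whenever $p\to\infty$ and $\log p=o(n^{1/2})$.

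\section{Concluding remarks}

In logistic regression, the zeros of the inverse information matrix depend on more than the graph of the covariates. The closest structural result we know is that of Loh and Wainwright (2013), who studied when the unweighted inverse covariance matrix of a discrete graphical model reflects its graph. Theorem \ref{t3}(i) is essentially their result for binary trees, applied after tilting. Linear conditional means are familiar as a sufficient condition in regression with a misspecified link (Li and Duan, 1989), and \eqref{suff} is in that spirit. The new content of Theorem \ref{t1} is their necessity. We have not classified pairs of inactive covariates at graph distance below four, or supports smaller than those in part (ii). For these, Lemma \ref{l1}(c) gives a necessary condition in terms of fourth moments.

In linear regression, de-biasing without a sparse precision matrix goes back to Zhang and Zhang (2014) and Javanmard and Montanari (2014). The resulting variance can fall below the diagonal entry of the precision matrix (van de Geer, 2019), and our variance bound adapts a comparison used in that literature. There the score vector depends only on the design. In a GLM it also depends on the responses, through the weights, and van de Geer et al.\ (2014) handle this by estimating a sparse row consistently. Theorem \ref{t2} removes their sparsity and boundedness conditions on that row. The reweighting methods use a different estimator, and their normality results carry an extra logarithmic factor in the condition on $s_0$; see the review by Cai, Guo and Xia (2023). For a single coefficient, Theorem \ref{t2} also needs neither $p^2/n\to0$ nor $s_0\log(p)(p/n)^{1/2}\to0$, which Xia, Nan and Li (2021) assume, and its interval is asymptotically no longer than theirs.

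Theorem \ref{t2} does not cover Poisson responses, cross-validated penalties or dense linear combinations, and we report no simulations. It does not contradict the finite sample advantage observed for Hessian inversion. With $n=1000$, $p=400$ and $s_0=5$, the quantity $s_0\log(p)/n^{1/2}$ is about $0.95$. The theorem does show that a dense inverse information matrix cannot by itself cause undercoverage in the limit.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Brown, L. D. (1986). \emph{Fundamentals of Statistical Exponential Families}. IMS.
\item Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118.
\item Cai, T. T., Guo, Z. and Xia, Y. (2023). Statistical inference and large-scale multiple testing for high-dimensional regression models. arXiv:2301.10392.
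\item Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. \emph{J. Mach. Learn. Res.} 22.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17.
\item Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\item Loh, P.-L. and Wainwright, M. J. (2013). Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. \emph{Ann. Statist.} 41.
\item Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. \emph{J. Amer. Statist. Assoc.} 116.
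\item Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.} 45.
\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61.
\item Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36.
\item van de Geer, S. (2019). On the asymptotic variance of the debiased lasso. \emph{Electron. J. Stat.} 13.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xia, L., Nan, B. and Li, Y. (2021). De-biased lasso for generalized linear models with a diverging number of covariates. arXiv:2110.04433.
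\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical proofs}

\subsection{Lemmas}

Lemmas \ref{l1}--\ref{l3} serve Theorems \ref{t1} and \ref{t3}, and Lemmas \ref{l4} and \ref{l5} serve Theorem \ref{t2}. The positive constants $c,C$ may change from line to line.

Let $P_\beta$ be the law of the covariates tilted by $\exp(\beta^T\widetilde x)$, with expectation $E_\beta$. Let $r_{j,\beta}$ be the residual of $x_j$ on $x_{-j}$ under $P_\beta$, and put $M(\beta)=E\{\exp(\beta^T\widetilde x)xx^T\}$. The first lemma comes from making the outcome rare.

\begin{lemma}\label{l1}
Suppose that the covariates are bounded with non-singular covariance, and that $(j,k)$ is a structural zero on $S$ in logistic regression. Then, for all $\beta$ supported on $S$ and all $l,m\in S$,
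\[
\text{(a) }\{M(\beta)^{-1}\}_{jk}=0,\qquad
\text{(b) }E_{2\beta}(r_{j,\beta}r_{k,\beta})=0,\qquad
\text{(c) }E(x_lx_mr_{j,0}r_{k,0})=0.
\]
\end{lemma}

\begin{proof}
Since $w(s)=e^s-2e^{2s}+O(e^{3s})$, as $\beta_0\to-\infty$ we have
\[
\Theta_\xi=e^{-\beta_0}M(\beta)^{-1}+2T(\beta)+O(e^{\beta_0}),\qquad T(\beta)=M(\beta)^{-1}M(2\beta)M(\beta)^{-1}.
\]
The $(j,k)$ entries of both $M(\beta)^{-1}$ and $T(\beta)$ must vanish. By \eqref{row}, these are statements (a) and (b).

Put $A_d=E\{(\beta^T\widetilde x)^dxx^T\}$. The quadratic Taylor terms of $M(\beta)^{-1}$ and $T(\beta)$ at zero are, respectively,
\[
\Omega A_1\Omega A_1\Omega-\tfrac12\Omega A_2\Omega,\qquad \Omega A_2\Omega-\Omega A_1\Omega A_1\Omega .
\]
Adding them gives $(\Omega A_2\Omega)_{jk}=0$, that is, $E\{(\beta^T\widetilde x)^2r_{j,0}r_{k,0}\}=0$. Polarization gives (c).
\end{proof}

The next lemma shows that comparing a tilt with its double detects every kind of non-linearity.

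\begin{lemma}\label{l2}
Let $(U,Y)$ be bounded, with $Y$ scalar and $\Cov(U)$ non-singular. Let $E_\theta$ denote expectation after tilting by $\exp(\theta^TU)$, and let $r_\theta$ be the residual of $Y$ on $(1,U)$ under that law. If $E_{2\theta}r_\theta=0$ for all $\theta$, then $E(Y\mid U)$ is affine.
\end{lemma}

\begin{proof}
Transform $U$ affinely and replace $Y$ by $r_0$, so that $EU=0$, $\Cov(U)=I$, $EY=0$ and $E(UY)=0$. The analytic function $F(\theta)=E_\theta Y$ vanishes at zero together with its gradient. Suppose that $E(Y\mid U)$ is not zero. By uniqueness of Laplace transforms, $F$ has a lowest non-zero homogeneous Taylor term $H$, of some degree $d\ge2$.

The regression slope is $g(\theta)=\Cov_\theta(U)^{-1}\nabla F(\theta)=\nabla H(\theta)+O(\|\theta\|^d)$. Also $E_{2\theta}U-E_\theta U=\theta+O(\|\theta\|^2)$. Euler's identity $\theta^T\nabla H=dH$ now gives
\[
E_{2\theta}r_\theta=F(2\theta)-F(\theta)-g(\theta)^T(E_{2\theta}U-E_\theta U)=(2^d-1-d)H(\theta)+O(\|\theta\|^{d+1}).
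\]
This is not identically zero, since $2^d>1+d$ for $d\ge2$.
\end{proof}

Under Assumption 1, define the \emph{face law} $P^{l}$ of the covariates other than $x_l$ by setting $x_l=\max\cX_l$ in $q$ and normalizing. It again satisfies Assumption 1. As $t\to\infty$, the probability measure $\nu_{l,t}(dv)\propto e^{tv}\nu_l(dv)$ converges weakly to a point mass at $\max\cX_l$. Since $q$ is continuous,
\begin{equation}\label{weak}
P_\beta\to P^l_\theta\otimes\delta_{\max\cX_l}\quad\text{weakly, when }\beta_l\to\infty\text{ and }\beta_{-l}\to\theta .
\end{equation}

\begin{lemma}\label{l3}
Under Assumption 1, let $l\in S\setminus\{j,k\}$. If identity (b) of Lemma \ref{l1} holds for all $\beta$ supported on $S$, then it holds for the law $P^l$ and all $\beta$ supported on $S\setminus\{l\}$.
\end{lemma}

\begin{proof}
Fix $\beta_{-l}$ and let $\beta_l=t\to\infty$. We first show that the regression coefficients stay bounded. Let $\mu$ and $\varsigma^2$ be the mean and variance of $\nu_{l,t}$. Let $Q_t$ be the product of $\nu_{l,t}$ and the other $\nu_m$. The density $f$ of $P_\beta$ with respect to $Q_t$ lies in $[c,C]$ and is $C$-Lipschitz, uniformly in $t$.

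Write $r_{j,\beta}=R-a(x_l-\mu)$, where $R$ is affine in the covariates other than $x_l$. Then
\[
E_{Q_t}R^2+a^2\varsigma^2=E_{Q_t}r_{j,\beta}^2\le CE_\beta x_j^2\le C,
\]
so the coefficients of $R$ are bounded. The normal equation for $x_l-\mu$ gives
\[
c|a|\varsigma^2\le|a|E_\beta(x_l-\mu)^2=|E_{Q_t}\{R(x_l-\mu)f\}|\le C\varsigma^2 .
\]
In the last step we integrated over $x_l$ first: its covariance with a $C$-Lipschitz function of itself is at most $C\varsigma^2$ in absolute value. Hence $a$ is bounded too. The same argument applies to $r_{k,\beta}$.

Along a subsequence all these coefficients converge. By \eqref{weak}, the limits of $r_{j,\beta}$ and $r_{k,\beta}$, evaluated at $x_l=\max\cX_l$, satisfy the normal equations under $P^l_{\beta_{-l}}$. They are therefore the residuals under that law. Applying \eqref{weak} to $P_{2\beta}$ carries (b) to the limit.
\end{proof}

\begin{lemma}\label{l4}
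Suppose that $|x_{ij}|\le K$ and that the entries of $\omega,\omega'$ lie in $[c,C]$. Let $\gamma$ solve \eqref{node}, and put $z=z(\omega)$ and $\tau^2=n^{-1}X_j^T(\omega\circ z)$. Then
\begin{gather}
\|X_{-j}^T(\omega\circ z)\|_\infty\le n\lambda_j,\qquad V(\omega)=2\tau^2-n^{-1}\|z\|_\omega^2,\qquad n^{-1}\|z\|_2^2+\lambda_j\|\gamma\|_1\le C,\label{kkt}\\
\|z(\omega)-z(\omega')\|_2\le C\|(\omega-\omega')\circ z(\omega')\|_2.\label{stab}
\end{gather}
\end{lemma}

\begin{proof}
The vector $X_{-j}^T(\omega\circ z)/(n\lambda_j)$ is a subgradient of $\|\cdot\|_1$ at $\gamma$, which is the first claim. Its inner product with $\gamma$ gives $\lambda_j\|\gamma\|_1=\tau^2-n^{-1}\|z\|_\omega^2$, and hence the second. The third follows by comparing the objective with its value at zero.

Let $z'=z(\omega')$. Monotonicity of subgradients gives $(z'-z)^T(\omega\circ z-\omega'\circ z')\ge0$. Thus $\|z-z'\|_\omega^2\le(z'-z)^T\{(\omega-\omega')\circ z'\}$, and \eqref{stab} follows from the Cauchy--Schwarz inequality. Taking $\omega'=\omega$ shows that the residual does not depend on the choice of minimizer.
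\end{proof}

Let $\omega_i^0=w(x_i^T\xi^0)$, $z^0=z(\omega^0)$ and $\Theta=\Theta_{\xi^0}$. Under Assumptions 2 and 3, the weights $\omega_i^0$ and the eigenvalues of $\Theta$ lie in $[c,C]$. The vector $z^0$ depends on $X$ alone.

\begin{lemma}\label{l5}
Under the conditions of Theorem \ref{t2}, $V(\omega^0)\ge1/\Theta_{jj}-o_P(1)$. Moreover, with probability tending to one,
\begin{gather}
\|v\|_2\le C\left(n^{-1/2}\|Xv\|_2+\lambda_0\|v\|_1\right)\quad\text{for all }v,\label{re}\\
\|z^0\|_2\ge cn^{1/2},\qquad\|z^0\|_\infty\le C(\log n)^{1/2}.\label{zz}
\end{gather}
\end{lemma}

\begin{proof}
We use the following inequality of Liaw et al.\ (2017). Let $B$ have $n$ independent isotropic rows of bounded $\psi_2$-norm, let $\mathcal T$ be a bounded set, and let $g$ be standard normal. With probability at least $1-2e^{-t^2}$,
\[
\sup_{v\in\mathcal T}\left|\|Bv\|_2-n^{1/2}\|v\|_2\right|\le C\left(E\sup_{v\in\mathcal T}|g^Tv|+t\sup_{v\in\mathcal T}\|v\|_2\right).
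\]
Take $B=X\Omega^{1/2}$, $\mathcal T=\{\Omega^{-1/2}v:\|v\|_2=1,\ \lambda_0\|v\|_1\le c_1\}$ and $t=c_1n^{1/2}$. The right side is at most $Cc_1n^{1/2}$. For a small constant $c_1$, we obtain $\|Xv\|_2\ge cn^{1/2}\|v\|_2$ whenever $\lambda_0\|v\|_1\le c_1\|v\|_2$. For other $v$, \eqref{re} is trivial. Hence \eqref{re} holds with probability at least $1-2e^{-cn}$.

Next let $\eta_i=x_i^T\Theta e_j/\Theta_{jj}$. These variables have bounded $\psi_2$-norm, with $E(\omega_i^0\eta_ix_i)=e_j/\Theta_{jj}$ and $E(\omega_i^0\eta_i^2)=1/\Theta_{jj}$. By Hoeffding's inequality and a union bound, there is $A_0$ such that
\[
\|n^{-1}X^T(\omega^0\circ\eta)-e_j/\Theta_{jj}\|_\infty\le A_0\lambda_0
\]
with probability tending to one. If $\gamma$ solves \eqref{node} at $\omega^0$, it follows that
\[
n^{-1}\|z^0\|_{\omega^0}^2\ge2n^{-1}(\omega^0\circ\eta)^Tz^0-n^{-1}\|\eta\|_{\omega^0}^2\ge1/\Theta_{jj}-2A_0\lambda_0(1+\|\gamma\|_1)-o_P(1).
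\]
Adding the penalty proves the bound on $V(\omega^0)$. By \eqref{kkt}, $V(\omega^0)\le Cn^{-1/2}\|z^0\|_2$, which proves the first part of \eqref{zz}.

Finally, let $\gamma^{(i)}$ be the minimizer of least Euclidean norm of the objective with the $i$th subject deleted. Adding the optimality inequalities for $\gamma$ and $\gamma^{(i)}$ gives $|z_i^0|\le|x_{ij}-x_{i,-j}^T\gamma^{(i)}|$. Apply \eqref{re} and the last bound in \eqref{kkt} to the sample without subject $i$. They give $\|\gamma^{(i)}\|_2\le C$ with probability at least $1-2e^{-cn}$. As $\gamma^{(i)}$ is independent of $x_i$, a sub-Gaussian tail bound and a union bound over $i$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\paragraph{Part (i).}
Sufficiency follows from \eqref{suff}. For necessity, let $u$ collect the covariates other than $x_j$ and $x_k$, put $\bar u=(1,u^T)^T$, and write $v=x_k$. We must show that $E(x_j\mid u,v)$ is affine in $u$ alone, which also gives $\Omega_{jk}=0$. Shift $v$ so that $\max\cX_k=0$. The linear predictor is $\eta^T\bar u+tv$, where $\eta=(a,\theta^T)^T$ and $t$ are arbitrary.

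\emph{Step 1: the regression coefficients depend only on a mean parameter.} Let $\sigma=b'$ be the logistic function, and define
\[
\mu(\eta,t)=E\{\sigma(\eta^T\bar u+tv)\bar u\},\qquad F(\eta,t)=E\{\sigma(\eta^T\bar u+tv)x_j\}.
\]
By hypothesis, the weighted regression of $x_j$ on $(\bar u,v)$ has coefficients of the form $(\gamma(\eta,t),0)$. Its normal equations say precisely that $dF=\gamma^Td\mu$.

Consider the open set
\[
Z=\{\mu:\eta^T\mu<E(\eta^T\bar u)_+\text{ for all }\eta\ne0\}.
\]
It contains $E(\phi\bar u)$ for every random variable $\phi$ with $0<\phi<1$. For fixed $t$, the function $\eta\mapsto Eb(\eta^T\bar u+tv)$ has positive definite Hessian and differs from $E(\eta^T\bar u)_+$ by a bounded amount. Subtracting $\eta^T\mu$ with $\mu\in Z$ therefore gives a coercive, strictly convex function. It follows that $(\eta,t)\mapsto(\mu,t)$ is a diffeomorphism onto $Z\times\R$. In these coordinates $\partial F/\partial t=0$ and $\gamma=\partial F/\partial\mu$. Hence
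\begin{equation}\label{Gam}
\gamma(\eta,t)=\Gamma\{\mu(\eta,t)\}\quad\text{for a continuous function $\Gamma$ on $Z$.}
\end{equation}

\emph{Step 2: reduction to a face.} Write $E_{\theta,t}$ for expectation after tilting by $\exp(\theta^Tu+tv)$. By Lemma \ref{l1}(a), the regression of $x_j$ on $(\bar u,v)$ under this law does not involve $v$ either. The mean map of a minimal exponential family with compact support is a diffeomorphism onto the interior of the convex hull of the support (Brown, 1986, Theorem 3.6). So, for each $t$, the map $\theta\mapsto E_{\theta,t}u$ is a diffeomorphism onto the same open box $\mathcal B$. The argument of Step 1 gives a smooth function $\psi$ on $\mathcal B$ with
\[
E_{\theta,t}x_j=\psi(E_{\theta,t}u),
\]
and the fitted regression function is the tangent plane of $\psi$ at $E_{\theta,t}u$. If $\psi$ is affine, then $E[e^{\theta^Tu+tv}\{x_j-\psi(u)\}]=0$ for all $(\theta,t)$. This gives $E(x_j\mid u,v)=\psi(u)$, as required.

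Let $E^*_\theta$ denote expectation under the face law $P^k$ tilted by $\exp(\theta^Tu)$. Let $\gamma^*(\theta)$ be the coefficient vector of $x_j$ on $\bar u$ under that law. By \eqref{weak}, $\gamma^*(\theta)^T\bar u$ is the tangent plane of $\psi$ at $E_\theta^*u$, and these points fill $\mathcal B$. It therefore suffices to show that $\gamma^*$ is constant.

\emph{Step 3: the case $\nu_k(\{0\})>0$.} Here $\phi(u)=P(v=0\mid u)$ lies in $(0,1)$. In \eqref{Gam}, first let $t\to\infty$. The left side tends to the coefficient vector of $x_j$ on $\bar u$ under $P^k$ with weight $w(a+\theta^Tu)$. The argument of $\Gamma$ tends to $E\{\sigma(a+\theta^Tu)\phi(u)\bar u\}\in Z$.

Now let $a\to+\infty$. Since $e^aw(a+s)\to e^{-s}$, the left side tends to $\gamma^*(-\theta)$. The argument of $\Gamma$ tends to $E\{\phi(u)\bar u\}$, which is still in $Z$ and does not depend on $\theta$. Thus $\gamma^*$ is constant.

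\emph{Step 4: the case $\nu_k(\{0\})=0$.} Fix $\theta$, and choose $\theta_t$ so that $E_{\theta_t,t}u=E_\theta^*u$ for all $t$. Then $\theta_t$ minimizes the convex function $\zeta\mapsto\log E_{0,t}e^{\zeta^Tu}-\zeta^TE_\theta^*u$. As $t\to\infty$, these functions converge pointwise to one whose unique minimizer is $\theta$. Hence $\theta_t\to\theta$.

Let $L_t$ be the density of the $(\theta_t,t)$-tilt with respect to the original law. By Step 2, the residual of $x_j$ under each of these tilts is the same function $r=x_j-\gamma^*(\theta)^T\bar u$. The derivative $\ell_t=\partial_t\log L_t$ equals $v$ plus an affine function of $u$. Since $E(L_t\bar u)$ is constant, $\ell_t$ is orthogonal to $\bar u$ under the tilt. It is also orthogonal to $r$, because it lies in the span of $(\bar u,v)$. So $\ell_t$ is the residual of $x_k$ on $x_{-k}$. Lemma \ref{l1}(b) now yields
\[
\partial_tE(L_t^2r)=2E(L_t^2r\ell_t)=0 .
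\]
Therefore $E(L_t^2)\,E_{2\theta_t,2t}(r)$ is constant in $t$.

For each $\epsilon>0$, \eqref{weak} gives $E(L_t1_{\{v>-\epsilon\}})\to1$. By the Cauchy--Schwarz inequality, $\liminf_tE(L_t^2)\ge1/P(v>-\epsilon)$. There is no atom at zero, so $E(L_t^2)\to\infty$. It follows from \eqref{weak} that $E^*_{2\theta}r=0$. Since $\theta$ was arbitrary, Lemma \ref{l2} shows that $x_j$ has an affine conditional mean under $P^k$. Again $\gamma^*$ is constant.

\paragraph{Part (ii).}
Let $N_j$ and $N_k$ be the sets of neighbors of $j$ and $k$. The conditional mean of $x_j$ depends only on $x_{N_j}$. If it is affine, then $\Omega_{jk}=0$ and \eqref{suff} applies. The same holds with $j$ and $k$ exchanged.

Conversely, suppose that $(j,k)$ is a structural zero on $S$. Let $D\subset S$ consist of the vertices at distance exactly two from $j$ or from $k$. By the distance condition, $D$, $\{j\}\cup N_j$ and $\{k\}\cup N_k$ are disjoint. Apply Lemma \ref{l1}(b), and then Lemma \ref{l3} once for each $l\in D$.

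Under the resulting law, the groups $\{j\}\cup N_j$ and $\{k\}\cup N_k$ and the remaining covariates are mutually independent, because no edges join them. The conditional laws of $x_j$ given $x_{N_j}$ and of $x_k$ given $x_{N_k}$ are unchanged. Tilting preserves the independence, so for $\beta$ supported on $N_j\cup N_k$ identity (b) becomes
\[
E_{2\beta}(r_{j,\beta})\,E_{2\beta}(r_{k,\beta})=0 .
\]
The first factor depends only on $\beta_{N_j}$ and the second only on $\beta_{N_k}$. One of them must vanish identically. By Lemma \ref{l2}, the corresponding covariate is linear.

\paragraph{Part (iii).}
Suppose otherwise. Part (i), applied in both orders, shows that $r_{j,0}=x_j-E(x_j\mid x_{-j})$ and $r_{k,0}=x_k-E(x_k\mid x_{-k})$, with both conditional means depending on $u$ alone. Conditioning first on $x_{-j}$ and then on $x_{-k}$ gives
\[
E(x_jx_kr_{j,0}r_{k,0})=E(r_{j,0}^2x_kr_{k,0})=E(r_{j,0}^2r_{k,0}^2).
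\]
This is positive, since the law of $(x_j,x_k)$ given $u$ is equivalent to $\nu_j\otimes\nu_k$. That contradicts Lemma \ref{l1}(c). \qed

\subsection{Proof of Theorem \ref{t2}}

Put $\delta_n=s_0\log(p)/n^{1/2}$, $\widehat h=\widehat\xi-\xi^0$ and $\varepsilon_i=y_i-b'(x_i^T\xi^0)$. Fix $B>0$, let $R=Bs_0\lambda_0$, and define
\[
\cH=\{h:\|h\|_1\le R,\ \|Xh\|_2^2\le Bs_0\log p\}.
\]
By \eqref{rates}, $\limsup_nP(\widehat h\notin\cH)\to0$ as $B\to\infty$. We may therefore work on $\{\widehat h\in\cH\}$ and on the design event of Lemma \ref{l5}, with constants depending on $B$. Note that $R(\log p)^{1/2}=B\delta_n$. For $h\in\cH$ we have $\|Xh\|_\infty\le KR\to0$, so the weights at $\xi^0+h$ lie in $[c,C]$ and are Lipschitz in the linear predictors. Taylor expansion in \eqref{est} gives
\begin{equation}\label{dec}
n\widehat\tau^2(\widetilde b_j-\xi_j^0)=\varepsilon^Tz^0+\underbrace{\varepsilon^T(\widehat z-z^0)}_{I}-\underbrace{(\widehat\omega\circ\widehat z)^TX_{-j}\widehat h_{-j}}_{II}+\underbrace{\widehat z^T\Delta}_{III},
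\end{equation}
where $|\Delta_i|\le C(x_i^T\widehat h)^2$. We show that $I$, $II$ and $III$ are $\OP(n^{1/2}\delta_n)$.

We use four standard properties of the generic chaining functional $\gamma_2(\mathcal T,d)$ (Talagrand, 2014, Chapter 2).
\begin{itemize}
\item If $\|G_h-G_{h'}\|_{\psi_2}\le d(h,h')$, then $E\sup_{h,h'}|G_h-G_{h'}|\le C\gamma_2(\mathcal T,d)$.
\item If $d$ is the canonical metric of a centered Gaussian process, then $\gamma_2(\mathcal T,d)$ is at most $C$ times the expected supremum of that process.
\item With $N(\epsilon)$ the covering number, $\gamma_2(\mathcal T,d)\le C\int_0^\infty\{\log N(\epsilon)\}^{1/2}d\epsilon$.
\item By intersecting admissible partitions, $\gamma_2(\mathcal T,d_1+d_2)\le C\{\gamma_2(\mathcal T,d_1)+\gamma_2(\mathcal T,d_2)\}$.
\end{itemize}

\emph{Term $I$.} Condition on $X$, and let $z_h$ be the node-wise residual for the weights at $\xi^0+h$. By \eqref{stab} and \eqref{zz}, for $h\in\cH$,
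\begin{equation}\label{close}
\|z_h-z^0\|_2\le C\|z^0\|_\infty\|Xh\|_2\le Cn^{1/4}(\log n)^{1/2}.
\end{equation}
Apply \eqref{stab} again, writing $z_{h'}=z^0+(z_{h'}-z^0)$. This gives $n^{-1/2}\|z_h-z_{h'}\|_2\le C(d_1+d_2)(h,h')$, where
\[
d_1(h,h')=n^{-1/2}\|z^0\circ X(h-h')\|_2,\qquad d_2(h,h')=n^{-1/4}(\log n)^{1/2}\|X(h-h')\|_\infty .
\]
The first is a Gaussian metric. With $g$ standard normal in $\R^n$,
\[
\gamma_2(\cH,d_1)\le CR\,E\|n^{-1/2}X^T(g\circ z^0)\|_\infty\le CR(\log p)^{1/2}\le C\delta_n .
\]

For the second we use Maurey's argument, as in Rudelson and Vershynin (2008). Each $h\in\cH$ is the mean of a random vector equal to zero or to $\pm R$ times a coordinate vector. The average $\bar h$ of $L$ independent copies satisfies $E\|X(\bar h-h)\|_\infty\le CR\{\log(n)/L\}^{1/2}$, and it has at most $(2p+3)^L$ possible values. We can also cover the cube $[-KR,KR]^n$ directly. In the metric $\|X(h-h')\|_\infty$, which has diameter at most $2KR$, we thus have
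\[
\log N(\epsilon)\le C\min\left\{R^2\epsilon^{-2}\log(n)\log(p),\ n\log(1+CR/\epsilon)\right\}.
\]
Splitting the entropy integral at $Rn^{-1/2}$ bounds it by $CR(\log p)^{1/2}(\log n)^{3/2}$. Hence $\gamma_2(\cH,d_2)\le C\delta_nn^{-1/4}(\log n)^2\le C\delta_n$. The errors are conditionally independent, centered and sub-Gaussian, so
\[
E\Big\{\sup_{h\in\cH}n^{-1/2}|\varepsilon^T(z_h-z^0)|\ \Big|\ X\Big\}\le C\delta_n .
\]

\emph{Term $II$.} By \eqref{kkt}, $|II|\le n\lambda_jR\le Cn^{1/2}\delta_n$.

\emph{Term $III$.} We have $|III|\le\|\widehat z\|_2\|\Delta\|_2\le Cn^{1/2}\|X\widehat h\|_4^2$. By \eqref{re}, $\cH$ is contained in the non-random set $\cH_0=\{h:\|h\|_1\le R,\ \|h\|_2\le R_2\}$, with $R_2=Cs_0^{1/2}\lambda_0$. We follow the proof of the sub-Gaussian Chevet inequality (Vershynin, 2018, Section 8.7). For $\|a\|_{4/3}\le1$ and $h\in\cH_0$, independence of the rows shows that the process $a^T(X-EX)h$ has increments of $\psi_2$-norm at most
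\[
C\|ah^T-a'h'^T\|_F\le C(R_2\|a-a'\|_2+\|h-h'\|_2).
\]
Both summands are Gaussian metrics. Also $\|(EX)h\|_4\le Cn^{1/4}R_2$. Therefore
\[
E\sup_{h\in\cH_0}\|Xh\|_4\le C\{R_2n^{1/4}+R(\log p)^{1/2}\}\le C\delta_n^{1/2},
\]
which gives the required bound.

\emph{Studentization.} Given $X$, the sum $\varepsilon^Tz^0$ has variance $\|z^0\|_{\omega^0}^2\ge cn$. Its Lyapunov ratio is at most $C\|z^0\|_\infty/\|z^0\|_2\to0$, so the standardized sum is asymptotically normal. By \eqref{close} and $\max_i|\widehat\omega_i/\omega_i^0-1|=o_P(1)$, we have $\|\widehat z\|_{\widehat\omega}/\|z^0\|_{\omega^0}\to1$ in probability. Dividing \eqref{dec} by $\|\widehat z\|_{\widehat\omega}$ proves normality.

By \eqref{kkt} and the inequality $2\tau^2-a\le\tau^4/a$ for $a>0$, we have $n\,\se_j^{\,2}\le1/V(\widehat\omega)$. Comparing the two objectives gives $V(\widehat\omega)\ge\{1-o_P(1)\}V(\omega^0)$. Lemma \ref{l5} then proves the variance bound.

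For the last assertion, let $\widehat\varepsilon_i=y_i-b'(x_i^T\widehat\xi)$. Then
\[
\|\widehat\varepsilon\circ\widehat z-\varepsilon\circ z^0\|_2\le\|\varepsilon\|_\infty\|\widehat z-z^0\|_2+C\|X\widehat h\|_\infty\|\widehat z\|_2=o_P(n^{1/2}).
\]
Given $X$, the sum $\sum_i(\varepsilon_i^2-\omega_i^0)(z_i^0)^2$ has mean zero and variance at most $Cn\log n$. The ratio of the two standard errors thus tends to one in probability. \qed

\subsection{Proof of Theorem \ref{t3}}

Let $h,h'$ be the standardized haplotypes, so that $\widetilde x=(h+h')/\sqrt2$.

For (i), after tilting, $h$ and $h'$ remain independent and identically distributed two-state Markov chains. Every function on two points is affine, so $E_\beta(h_{k+1}\mid h_1,\dots,h_k)$ is affine in $h_k$. A bidiagonal transformation therefore makes the coordinates uncorrelated, and the precision matrix is tridiagonal. Remark 2 gives the conclusion.

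For (ii), the chain takes values $\pm1$ and is invariant under a global change of sign. The conditional mean of $h_j$ is then an odd function of at most two signs, and so is linear. Adding the two haplotypes and conditioning on the other genotypes shows that $x_j$ is linear. Now apply \eqref{suff}.

For (iii), let $l=\min S$ and $m=\max S$, with $l<j,k<m$. If $|j-k|\le1$, then $\Omega_{jk}\ne0$, and Lemma \ref{l1}(a) excludes a structural zero. Suppose that $|j-k|\ge2$. We have $h_a^2=1+\alpha h_a$, where $\alpha=(1-2\pi)/\{\pi(1-\pi)\}^{1/2}$, and $E(h_a\mid h_c)=\varrho^{|a-c|}h_c$. For $l\le a\le c\le m$, the Markov property gives
\[
E(h_lh_ah_ch_m)=\varrho^{a-l+m-c}E(h_a^2h_c^2)=\varrho^{a-l+m-c}(1+\alpha^2\varrho^{c-a}).
\]
Subtract the three products of covariances, and use additivity of cumulants over the two haplotypes. For all $a,c\in[l,m]$,
\[
\mathrm{cum}(x_l,x_a,x_c,x_m)=\tfrac12\varrho^{m-l}\left(\alpha^2-2\varrho^{|a-c|}\right).
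\]

Put $U_j=\sum_a\Omega_{ja}x_a=\Omega_{jj}r_{j,0}$. Only $a=j-1,j,j+1$ contribute, and the coefficients sum to $(1-\varrho)/(1+\varrho)$. Moreover, $\sum_{a,c}\Omega_{ja}\varrho^{|a-c|}\Omega_{ck}=\Omega_{jk}=0$. The variables $U_j$ and $U_k$ are uncorrelated with each other and with $x_l$ and $x_m$. The following moment therefore equals the corresponding cumulant:
\[
E(x_lx_mU_jU_k)=\frac{(1-2\pi)^2}{2\pi(1-\pi)}\left(\frac{1-\varrho}{1+\varrho}\right)^2\varrho^{m-l}\ne0 .
\]
By Lemma \ref{l1}(c), $(j,k)$ is not a structural zero on $S$. Each of the finitely many entries in question is thus non-zero outside a null subset of $\Xi_S$. \qed

\end{document}
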